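# Exact asymptotic area of honest confidence bands for a semiparametric regression model with missing response data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how narrow a confidence band for the baseline function $g$ of a partially linear model can be when responses are missing at random. Bands must be honest, on an interior interval, over all $g$ with $|g''|\le c$, where $c$ is known. For normal errors, a regular design and every $g$ whose second derivative is continuous almost everywhere, the smallest attainable area is, to first order,
$$(\log n/n)^{2/5}\int\{v(t)/10\}^{2/5}\,W(g''(t))\,dt .$$
Here $v$ is the error variance divided by the density of complete cases, and $W$ is an explicit function of the curvature. A single band attains this value at all such $g$. It needs only three moments of the errors, and it keeps the minimax width in the worst case. The constant is at most $2^{-4/5}\approx0.574$ times the Korostelev–Donoho minimax constant. We also show that the continuity assumption cannot be dropped.

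## 1. Introduction

When a response is followed over time and some of its values are lost, the fitted trend is usually reported with a simultaneous confidence band. Competing bands are then compared by their width at the curve in hand. Such comparisons need a benchmark, namely the least width that any valid band could have at that curve.

Consider independent copies $(X_i,T_i,Y_i,\delta_i)$, $1\le i\le n$, of $(X,T,Y,\delta)$, where $X\in\mathbb R^d$, $T\in[0,1]$ and
$$Y=X^T\beta+g(T)+\varepsilon,\qquad E(\varepsilon\mid X,T)=0. \tag{1.1}$$
The response is observed only if $\delta=1$, and $\delta$ is independent of $Y$ given $(X,T)$. Let $f$ be the density of $T$, and put
$$\lambda(t)=E(\delta\mid T=t)f(t),\qquad \sigma^2(t)=E(\varepsilon^2\mid T=t,\delta=1),\qquad v(t)=\sigma^2(t)/\lambda(t).$$

Inference in this model was developed by Wang et al. [19] and by Xue and Xue [20], among others. Following Hall and Titterington [13], Section 3.3 of [20] joins Bonferroni intervals on a grid and covers the gaps by means of a bound $c$ on $|g''|$. The baseline function is assumed there to be twice continuously differentiable, and simulations at two such functions suggest that a residual adjustment narrows the band. We ask how far any method can narrow it at a given function while remaining valid whenever $|g''|\le c$.

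For complete data the worst case is well understood. Korostelev [15] and Donoho [7] found the exact minimax constant in the uniform norm, Leonov [16] evaluated it for two derivatives, and Gaïffas [11] treated random designs and bands of variable width. Less is known at individual functions. The lower bounds of Low [17], Genovese and Wasserman [12] and Cai et al. [4] concern the order of the width. The function-specific benchmarks of Cai et al. [5] and Armstrong and Kolesár [2] concern intervals at one point. The closest work is that of Dümbgen [9], who found sharp, curvature-dependent constants for bands around convex curves. His criterion is the largest distance from the curve to an edge of the band, which is decided where the noise is extreme. The area is decided at typical points. To our knowledge, neither its sharp constant at a given function nor the existence of one band attaining these constants has been established.

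We settle both questions for functions whose second derivative is continuous almost everywhere. The answer has two notable features. First, the minimax constant is not the right constant at any such function. Even where $g''=0$, the optimal band is as narrow as the minimax band would be with four times as many observations. Second, the optimal width decreases with the local curvature, and its leading term vanishes where $|g''|=c$. Our band needs neither a prior guess of $g$ nor a model for the selection probability.

Section 2 gives the lower bounds, and Section 3 constructs the band. Section 4 shows what happens without continuity. Section 5 gives numerical values, and Section 6 concludes. The conditions and all proofs are in Appendix A.

## 2. Lower bounds for the area

Fix $c>0$ and $0<a<b<1$. Write $h=(\log n/n)^{1/5}$, and let $\|\cdot\|$ denote the $L^2(\mathbb R)$ norm for functions and the Euclidean norm for vectors.

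Let $\mathcal G$ be the class of functions on $[0,1]$ whose derivative is Lipschitz with constant $c$. Let $\mathcal G_0$ consist of those $g\in\mathcal G$ for which $g''$ has a version, with values in $[-c,c]$, that is continuous at almost every point. It contains all members of $\mathcal G$ that meet the smoothness assumption of [20], and all quadratic splines in $\mathcal G$.

Let $\mathcal P$ be the set of laws (1.1) with $g\in\mathcal G$ that satisfy conditions (C1)–(C3) in Appendix A with a fixed constant $C_0$. A *normal submodel* is a family $\{P_g:g\in\mathcal G\}\subset\mathcal P$ in which only $g$ varies and $\varepsilon$ is $N(0,\sigma^2(T))$ given $(X,T,\delta)$.

A band $\mathcal B_n=\{[L(t),U(t)]:a\le t\le b\}$, possibly randomized, is *honest at level* $1-\alpha$ over a family of laws if
$$\liminf_{n\to\infty}\ \inf_P\ P\{L(t)\le g(t)\le U(t)\text{ for all }t\in[a,b]\}\ge1-\alpha .$$
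Its area is $|\mathcal B_n|=\int_a^b\{U(t)-L(t)\}_+\,dt$.

### 2.1. The curvature function

For $c_1,c_2\ge0$, let $\mathcal C(c_1,c_2)$ be the set of functions $\varphi$ on $\mathbb R$ with Lipschitz derivative and $-c_1\le\varphi''\le c_2$ almost everywhere. Define
$$\omega(c_1,c_2)=\sup\{\varphi(0):\varphi\in\mathcal C(c_1,c_2),\ \|\varphi\|\le1\}$$
and
$$W(\kappa)=\omega(c+\kappa,c-\kappa)+\omega(c-\kappa,c+\kappa),\qquad|\kappa|\le c. \tag{2.1}$$
The dilation $\varphi\mapsto z^2\varphi(\cdot/z)$ shows that the supremum over $\|\varphi\|\le r$ is $r^{4/5}\omega(c_1,c_2)$.

For $c_1=c_2$ this is Fuller's control problem [10,16]. The asymmetric problem goes back to Marchal [18]. We derive its solution in the form that we need. Put
$$G(x)=\frac{3x^2+12x+8}{(1+x)^{3/2}},\qquad x>-1 .$$

**Theorem 1.** *For $c_1,c_2>0$, the equations*
$$G(c_1x)+G(-c_1y)=0,\qquad G(c_2y)+G(-c_2x)=0 \tag{2.2}$$
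*have a unique solution with $0<x<1/c_2$ and $0<y<1/c_1$, and*
$$\omega(c_1,c_2)=\Big\{\frac{2\sqrt2}{15}\,c_1^{-1/2}\,G(c_1x)\Big\}^{-2/5}. \tag{2.3}$$
*The function $\omega$ is continuous on $[0,\infty)^2$. The function $W$ is even and concave, and $W(\pm c)=0$.*

### 2.2. The bound at a given baseline function

Define
$$w_g(t)=\{v(t)/10\}^{2/5}W(g''(t)),\qquad \bar w(t)=\{2v(t)/5\}^{2/5}W(0),$$
and let $A(g)$ and $\bar A$ be their integrals over $[a,b]$. For complete homoscedastic data, $h^2\bar w(t)$ is the minimax width of [7,11]. By Theorem 1, $w_g\le2^{-4/5}\bar w$.

**Theorem 2.** *Suppose that $\mathcal B_n$ is honest at level $1-\alpha$ over a normal submodel. Then, for every $g\in\mathcal G_0$ and $A<A(g)$,*
$$\liminf_{n\to\infty}P_g\{|\mathcal B_n|>Ah^2\}\ge1-\alpha. \tag{2.4}$$

The band in Theorem 2 may be tailored to the particular $g$, and it may use the true $\beta$, $\sigma$ and selection probability. The probability $1-\alpha$ cannot be raised in general, because a band may be empty with probability $\alpha$.

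For bands that do not assume normality, the bound also holds at other error distributions.

**Theorem 3.** *Suppose that $\mathcal B_n$ is honest at level $1-\alpha$ over $\mathcal P$. Let $P$ have $g\in\mathcal G_0$ and satisfy conditions (C1)–(C3) with a constant smaller than $C_0$. Assume that $\varepsilon/\sigma(T)$ is independent of $(X,T,\delta)$ under $P$. Then (2.4) holds for every $A<A(g)$, with $P$ in place of $P_g$.*

**Remark 1.** The constant $1/10$ arises as follows. Divide $[a,b]$ into about $n^{1/5}$ cells. In each cell, with probability $n^{-\rho}$, add to $g$ a bump with squared signal-to-noise ratio $\gamma\log n$. The bumps cannot be detected if $2\rho>\gamma+1/5$. The noise erases some of them completely if $\rho+\gamma/2<1/5$, and the band must then leave room for a bump in almost every cell that looks empty. These requirements are compatible exactly when $\gamma<1/10$. The critical pair is the point where the two branches of the sparse detection boundary of Ingster [14] and Donoho and Jin [8] meet. The second requirement alone gives the minimax value $2/5$.

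## 3. A band that attains the bounds

### 3.1. Estimators with complete-case data

Divide $[0,1]$ into $M=\lceil n^{1/4}\rceil$ bins of length $\Delta=1/M$, with midpoints $t_j$. Using the complete cases, regress $Y$ by least squares on $X$ and on a separate straight line in $T$ for each bin. Let $\hat\beta$ be the coefficient of $X$, and let $Z_j$ be the value of the $j$th fitted line at $t_j$. Let $n_j$ be the number of complete cases in bin $j$, and $\hat\sigma_j^2$ their mean squared residual. We estimate $\nu(t)=\{2v(t)/5\}^{1/2}$ at $t_j$ by
$$\hat\nu_j=\{2n\Delta\hat\sigma_j^2/(5n_j)\}^{1/2}.$$

By a *kernel* we mean an even, Lipschitz, compactly supported function with integral one. It may take negative values. For a kernel $K$, put
$$\mu(K)=\int x^2K(x)\,dx,\qquad B(K)=\sup_{\varphi\in\mathcal C(c,c)}\Big\{\varphi(0)-\int K\varphi\Big\}.$$
Fix a closed interval $J_0\subset(0,1)$ with rational endpoints that contains $[a,b]$ in its interior. For $t_j\in J_0$, let
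$$Z_j^K=\sum_l w_l^KZ_{j+l},\qquad w_l^K=\frac{K(l\Delta/h)}{\sum_mK(m\Delta/h)} .$$

### 3.2. Residual-reflected intervals

Take two kernels $K$ and $H$, an interval $J\subset J_0$ and a number $\eta>0$. The largest standardized residual of one fit from the other is
$$S=\max_{t_j\in J}|Z_j^K-Z_j^H|/\hat\nu_j .$$
For $t_j\in J$, our interval for $g(t_j)$ is
$$\frac{Z_j^K+Z_j^H}{2}\ \pm\ \Big[\frac{\hat\nu_jS}{2}+\{B(K)+\hat\nu_j\|H\|+\eta\}h^2\Big]. \tag{3.1}$$
If $t_j\notin J$, or if some quantity is undefined, the interval is $\mathbb R$.

**Theorem 4.** *Fix $K$, $H$, $J$ and $\eta$. With probability tending to one uniformly over $\mathcal P$, the intervals (3.1) contain $g(t_j)$ for all $j$.*

**Remark 2.** Changing the sign of the noise changes $S$ by only $o_P(h^2)$, whatever $g$ is. The observed residuals therefore bound the unobserved reflected ones, which control the error of the midpoint in (3.1). Symmetry and concentration are also the tools behind the resampling regions of Arlot et al. [1].

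With $H=K$, (3.1) is the usual interval, with noise allowance $\hat\nu_j\|K\|h^2$. If $H$ is much more spread out than $K$ and has the same second moment, the allowance is nearly halved wherever $g''$ is nearly constant on $J$.

### 3.3. Simultaneous confidence band

For $|\kappa|<c$ and $r>0$, let $K_{\kappa,r}=\psi/\int\psi$, where $\psi\in\mathcal C(c+\kappa,c-\kappa)$ is the extremal function of norm $r$ constructed in Lemma 3. Let $\mathcal K$ be the set of these kernels with $\kappa/c$ and $r$ rational.

For $K\in\mathcal K$ and an integer $m\ge1$, let $H_{K,m}$ be the affine combination of the triangular kernels on $[-m,m]$ and $[-2m,2m]$ that has second moment $\mu(K)$. Its coefficients tend to $4/3$ and $-1/3$, so $\|H_{K,m}\|\to0$ as $m\to\infty$.

Enumerate all quadruples $(K,H,J,\eta)$ in which $K\in\mathcal K$, $H\in\{K,H_{K,1},H_{K,2},\dots\}$, $J\subset J_0$ is a closed interval with rational endpoints, and $1/\eta$ is an integer. Let $[L_j,U_j]$ be the intersection of the intervals (3.1) for the first $k_n$ quadruples. As in [13,20], interpolate $L_j$ and $U_j$ linearly between the grid points, and then move each edge outward by $c\Delta^2/8$. Call the result $\hat{\mathcal B}_n=[\hat L,\hat U]$.

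**Theorem 5.** *There is a sequence $k_n\to\infty$, depending only on $a,b,c,d,C_0$ and the choices above, for which the following statements hold.*

*(a) $\hat{\mathcal B}_n$ covers $g$ on $[a,b]$ with probability tending to one, uniformly over $\mathcal P$.*

*(b) Uniformly over $\mathcal P$ and $t\in[a,b]$, we have $\hat U(t)-\hat L(t)\le h^2\{\bar w(t)+o_P(1)\}$.*

*(c) For every $P\in\mathcal P$ with $g\in\mathcal G_0$, we have $\hat U(t)-\hat L(t)\le h^2\{w_g(t)+o_P(1)\}$ at each continuity point $t\in[a,b]$ of $g''$, and*
$$|\hat{\mathcal B}_n|\le h^2\{A(g)+o_P(1)\}.$$

By (a), Theorems 2 and 3 apply to $\hat{\mathcal B}_n$ for every $\alpha>0$. Hence $|\hat{\mathcal B}_n|/h^2\to A(g)$ in probability at every law covered by those theorems.

## 4. Baseline functions with a rough second derivative

Estimators can be superefficient at every point of a smoothness class [3]. For honest bands, some fixed function always forces the minimax constant along a subsequence.

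**Theorem 6.** *Suppose that $\mathcal B_n$ is honest at level $1-\alpha$ over a normal submodel. For every $A<\bar A$ there is a fixed $g\in\mathcal G$ such that*
$$\limsup_{n\to\infty}P_g\{|\mathcal B_n|>Ah^2\}\ge1-\alpha .$$

Since $A(g)\le2^{-4/5}\bar A$, no honest band satisfies the area bound of Theorem 5(c) on all of $\mathcal G$. Theorem 6 also shows that the constant in Theorem 5(b) is sharp.

## 5. Numerical values

Table 1 is computed from (2.2) and (2.3). Its last row is the ratio of the optimal width at curvature $\kappa$ to the minimax width.

**Table 1.** The curvature function and the relative width.

| $\lvert\kappa\rvert/c$ | 0 | 0.5 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|---|
| $c^{-1/5}W(\kappa)$ | 1.688 | 1.626 | 1.304 | 0.847 | 0 |
| $2^{-4/5}W(\kappa)/W(0)$ | 0.574 | 0.553 | 0.444 | 0.288 | 0 |

The two test functions of [20], with $c=\sup|g''|$ as in that paper, illustrate the range. For $g(t)=\sin(2\pi t)$, the ratio is $0.574$ at the inflection point and zero at the two extrema. For $g(t)=4(t-0.5)^2+0.5$ we have $g''\equiv c$, so the area of $\hat{\mathcal B}_n$ is $o_P(h^2)$.

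## 6. Concluding remarks

We have found the exact first-order area of honest bands at each $g\in\mathcal G_0$, and one band that attains it throughout this class. Missing responses affect the answer only through the density $\lambda$ of complete cases. Under the assumptions of Theorem 2 or Theorem 3, no imputation scheme and no calibration of an empirical likelihood can improve on it.

The results are asymptotic. The convergence in Theorem 5(c) is not uniform in $g$, the sequence $k_n$ comes from a diagonal argument, and some neglected terms are smaller than the leading term only by a factor $(\log n)^{-1/2}$. We make no claim about moderate sample sizes.

## Appendix A

Put $g_1(t)=E(X\mid T=t,\delta=1)$. The class $\mathcal P$ is defined by the following conditions.

**(C1)** The functions $\lambda$ and $\sigma^2$ take values in $[1/C_0,C_0]$ and are Lipschitz with constant $C_0$.

**(C2)** $E(|\varepsilon|^3\mid X,T)\le C_0$ and $E(\|X\|^3\mid T,\delta=1)\le C_0$.

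**(C3)** The eigenvalues of $E[\delta\{X-g_1(T)\}\{X-g_1(T)\}^T]$ are at least $1/C_0$.

**Remark 3.** No smoothness is required of $g_1$, or of the selection probability as a function of $x$. We do not use the limit theorems of [20].

Below, $C$ denotes a constant that does not depend on $n$. In Lemmas 1 and 2 and in the proof of Theorem 4, all remainder terms are uniform over $\mathcal P$ and refer to the maximum over $j$.

Let $\mathcal D=\{(T_i,\delta_i):i\le n\}$. For the complete cases in bin $j$, put $x_i=(T_i-t_j)/\Delta$, and let $\bar x_j$ and $V_j$ be their mean and variance. Since $n\Delta\asymp n^{3/4}$, Bernstein's inequality and (C1) give a $\mathcal D$-measurable event $\Omega_n$, with probability tending to one, on which
$$n_j=\{1+o(1)\}n\Delta\lambda(t_j),\qquad\bar x_j=o(1),\qquad V_j=1/12+o(1). \tag{A.1}$$

**Lemma 1.** *Under (C1)–(C3), on an enlarged probability space, there are $\mathcal D$-measurable numbers $s_j$ and independent standard normal variables $\zeta_j$, independent of $\mathcal D$, such that*
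$$Z_j=g(t_j)+s_j\zeta_j+O_P(n^{-1/2}),\qquad\hat\nu_j=\nu(t_j)+o_P(1).$$
*On $\Omega_n$ we have $s_j^2=\{1+o(1)\}v(t_j)/(n\Delta)$.*

**Proof.** Write the complete-case design matrix as $\mathbf X=\mathbf G+\mathbf V$, where $\mathbf G$ has rows $g_1(T_i)^T$. Let $Q$ project onto the orthogonal complement of the binwise linear functions. Let $Q'$ project onto the orthogonal complement of these functions and the columns of $\mathbf G$. Then $\|Q\mathbf Xz\|\ge\|Q'\mathbf Vz\|$ for all $z$.

Given $\mathcal D$, the rows of $\mathbf V$ are independent and centred. Hence $E\operatorname{tr}\{\mathbf V^T(I-Q')\mathbf V\}\le C(2M+d)$. By (C2), (C3) and the law of large numbers, the eigenvalues of $\mathbf X^TQ\mathbf X$ exceed $n/(2C_0)$ with probability tending to one. The vector $\mathbf g=(g(T_i))$ satisfies $\|Q\mathbf g\|^2\le Cn\Delta^4\le C$. The errors are centred, with bounded variance, given all covariates and indicators. Therefore
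$$\hat\beta-\beta=(\mathbf X^TQ\mathbf X)^{-1}\mathbf X^TQ(\mathbf g+\boldsymbol\varepsilon)=O_P(n^{-1/2}).$$

Summing over the complete cases in bin $j$, we have $Z_j=\sum_ia_i(Y_i-X_i^T\hat\beta)$, where on $\Omega_n$
$$n_ja_i=1-\bar x_j(x_i-\bar x_j)/V_j=1+o(1).$$
These weights reproduce straight lines, so $\sum_i a_ig(T_i)=g(t_j)+O(\Delta^2)$. Chebyshev's inequality and a union bound give $\max_j\sum_i|a_i|\|X_i\|=O_P(1)$.

Put $s_j^2=\sum_i a_i^2\sigma^2(T_i)$, which has the stated form. The $L^1$ Berry–Esseen theorem [6, Chapter 4] says that a sum of independent centred variables with total variance one is within Wasserstein distance $C$ times the sum of their absolute third moments of $N(0,1)$. Conditional quantile coupling in each bin therefore gives variables $\zeta_j$ with
$$E\Big(\Big|\sum_ia_i\varepsilon_i-s_j\zeta_j\Big|\ \Big|\ \mathcal D\Big)\le C/n_j\qquad\text{on }\Omega_n .$$
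These bounds sum over $j$ to $O(n^{-1/2})$, which proves the expansion of $Z_j$.

The residual vector differs from $\boldsymbol\varepsilon$ by $Q\mathbf g+Q\mathbf X(\beta-\hat\beta)-(I-Q)\boldsymbol\varepsilon$. The squared norm of this difference is $O_P(M)=o_P(n\Delta)$. By the von Bahr–Esseen inequality, $n_j^{-1}\sum_i\{\varepsilon_i^2-\sigma^2(T_i)\}$ has conditional absolute moment of order $3/2$ at most $Cn_j^{-1/2}$. Since $Mn^{-3/8}\to0$, a union bound gives $\hat\sigma_j^2=\sigma^2(t_j)+o_P(1)$. □

For a kernel $K$, put $\theta_j^K=\sum_lw_l^Kg(t_{j+l})$ and $\xi_j^K=\sum_lw_l^Ks_{j+l}\zeta_{j+l}$. Write $\xi_j^{K-H}=\xi_j^K-\xi_j^H$.

**Lemma 2.** *Under (C1)–(C3), for fixed kernels $K,H$ and $t_j\in J_0$,*
$$Z_j^K=\theta_j^K+\xi_j^K+o_P(h^2),\qquad\theta_j^K=\int K(x)g(t_j+hx)\,dx+o(h^2).$$
*In particular, $|\theta_j^K-g(t_j)|\le\{B(K)+o(1)\}h^2$. For $D=K$ or $D=K-H$, we have $\operatorname{var}(\xi_j^D\mid\mathcal D)\le Ch^4/\log n$ on $\Omega_n$, and*
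$$\max_j|\xi_j^D|/\nu(t_j)\le\{\|D\|+o_P(1)\}h^2. \tag{A.2}$$

**Proof.** The first expansion follows from Lemma 1, because $\sum_l|w_l^K|=O(1)$. Both $\theta_j^K$ and the integral reproduce straight lines. After the tangent at $t_j$ is subtracted, $h^{-2}g(t_j+hx)$ is uniformly bounded and Lipschitz on the support of $K$. The second expansion is then a Riemann sum approximation with mesh $\Delta/h\to0$.

Since $1/(nh)=h^4/\log n$, on $\Omega_n$ we have
$$\operatorname{var}\{\xi_j^D/\nu(t_j)\mid\mathcal D\}=\tfrac52\{\|D\|^2+o(1)\}h^4/\log n .$$
Take a subgrid with spacing of order $h/\log n$. It has $n^{1/5+o(1)}$ points, so the Gaussian tail bound gives (A.2) on the subgrid. As the kernels are Lipschitz, the difference between $\xi_j^D$ and its value at the nearest subgrid point has variance at most $Ch^4/(\log n)^3$. The maximum of these differences is $o_P(h^2)$. Since $\nu$ is Lipschitz, (A.2) follows. □

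**Lemma 3.** *Let $c_1,c_2>0$. Equations (2.2) have a solution in the stated range, and every such solution satisfies (2.3). For each $r>0$ there is an even, compactly supported $\psi\in\mathcal C(c_1,c_2)$ with $\|\psi\|=r$, $\psi(0)=r^{4/5}\omega(c_1,c_2)$ and $\int\psi>0$. The kernel $K=\psi/\int\psi$ satisfies*
$$\varphi(0)-\int K\varphi\le\psi(0)-r\|K\|\qquad\text{for all }\varphi\in\mathcal C(c_1,c_2). \tag{A.3}$$

**Proof.** We have $G'(x)=\frac32x^2(1+x)^{-5/2}$, so $G$ is an increasing bijection from $(-1,\infty)$ to $\mathbb R$. Also $G(0)=8=-G(-8/9)$. Thus $\chi(z)=-G^{-1}(-G(z))$ maps $[0,\infty)$ continuously into $[8/9,1)$. Equations (2.2) say that $y=\chi(c_1x)/c_1$ and $x=\chi(c_2y)/c_2$. The composite map sends $[0,1/c_2]$ into $[8/(9c_2),1/c_2)$, so it has a fixed point. Now fix any solution $(x,y)$.

The odd function $F(s)=1/(2s)+s/2-s^3/24$ satisfies
$$F'(s)=-\frac{(s^2-2)^2}{8s^2},\qquad F(s)=\frac{G(2s^{-2}-1)}{6\sqrt2}\quad(s>0).$$
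Put $s_-=-\{2/(1-c_1y)\}^{1/2}$ and $s_+=\{2/(1+c_1x)\}^{1/2}$. The first equation in (2.2) gives $F(s_-)=F(s_+)$. On $[s_-,s_+]$ consider the polynomials
$$p(s)=1-s^2/2,\qquad k_0(s)=s\{F(s)-F(s_+)\}.$$
Then $k_0''=p$. Since $F$ decreases on each half-line, $k_0>0$ in the interior. At both ends, $k_0=0$ and $k_0'=p^2/(2p')$.

Call any translate of a pair
$$(\psi(t),k(t))=\big(c_1z^2p(t/z),\ c_1z^4k_0(t/z)\big),\qquad zs_-\le t\le zs_+,\quad z>0,$$
an *upper arc*. In its interior, $\psi''=-c_1$, $k''=\psi$ and $k>0$. At both ends, $k=0$ and $k'=\psi^2/(2\psi')$. It starts with $\psi'>0$ and $2\psi/\psi'^2=-y$, and it ends with $\psi'<0$ and $2\psi/\psi'^2=x$.

A *lower arc* is the negative of an upper arc built with $(c_2,y,x)$ in place of $(c_1,x,y)$. The second equation in (2.2) permits this construction. A lower arc has $\psi''=c_2$ and $k<0$ in its interior. It starts with $\psi'<0$ and $2\psi/\psi'^2=x$, and it ends with $\psi'>0$ and $2\psi/\psi'^2=-y$.

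Start at $t=0$ from the top of the upper arc with $z=c_1^{-1/2}$, so that $\psi(0)=1$. Attach lower and upper arcs alternately, choosing each scale so that $\psi'$ is continuous. The end conditions then make $\psi$, $k$ and $k'$ continuous as well. Across a full arc, $|\psi'|$ is multiplied by one of two fixed factors smaller than one; for upper arcs the factor is $s_+/|s_-|$. The scales therefore decrease geometrically. The arcs fill a bounded interval, at whose right end $\psi,\psi',k,k'$ tend to zero. Extend $\psi$ and $k$ by zero, and then evenly.

Integrating by parts twice on each half-line gives, for $\varphi\in\mathcal C(c_1,c_2)$,
$$\int\psi\varphi=I\varphi(0)+\int k\varphi'',\qquad I=\int\psi=-2k'(0+)=2c_1^{-1/2}F(s_+)>0 .$$
The signs of $k$ imply $k\varphi''\ge k\psi''$ almost everywhere. Hence
$$I\varphi(0)-\int\psi\varphi\le I\psi(0)-\|\psi\|^2. \tag{A.4}$$
This is (A.3) for $r=\|\psi\|$. By the Cauchy–Schwarz inequality, (A.4) also gives $\varphi(0)\le1$ whenever $\|\varphi\|\le\|\psi\|$. Thus $\omega(c_1,c_2)=\|\psi\|^{-4/5}$.

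For $\varphi=z^2\psi(\cdot/z)$, the left side of (A.4) is largest at $z=1$. Its derivative there is $2I-\frac52\|\psi\|^2$. Hence $\|\psi\|^2=4I/5$, which gives (2.3). Other values of $r$ follow by dilation. □

**Proof of Theorem 1.** Lemma 3 gives existence and (2.3). Since $G$ is strictly increasing, (2.3) determines $x$, and then (2.2) determines $y$.

Taking convex combinations of admissible functions shows that $\omega$ is concave, and hence continuous on $(0,\infty)^2$. It vanishes when $c_1c_2=0$, because a convex or concave function in $L^2(\mathbb R)$ is zero. Finally, $G(z)\ge\max(8,3z^{1/2})$ for $z\ge0$, and $x\ge8/(9c_2)$. These bounds give $\omega\le C\min(c_1,c_2)^{1/5}$, which proves continuity at the boundary. The assertions about $W$ follow from (2.1). □

**Lemma 4.** *Put $\Psi_K(\kappa,r)=B(K)+\kappa\mu(K)/2+r\|K\|$. For $|\kappa|\le c$ and $r>0$,*
$$\inf_{K\in\mathcal K}\Psi_K(\kappa,r)\le r^{4/5}\omega(c+\kappa,c-\kappa).$$

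**Proof.** Subtracting $\kappa x^2/2$ maps $\mathcal C(c,c)$ onto $\mathcal C(c+\kappa,c-\kappa)$. Hence
$$B(K)+\kappa\mu(K)/2=\sup_{\varphi\in\mathcal C(c+\kappa,c-\kappa)}\Big\{\varphi(0)-\int K\varphi\Big\}\ge0 .$$
By (A.3), $K_{\kappa,r}$ gives the assertion when $|\kappa|<c$ and both $\kappa/c$ and $r$ are rational. The infimum, say $\Psi$, is nonnegative and concave in $(\kappa,r)$. It is therefore continuous for $|\kappa|<c$ and $r>0$, and the assertion extends to all these points. For $0<z<1$, concavity gives $z\Psi(\pm c,r)\le\Psi(\pm zc,r)$, and the right side tends to zero as $z\to1$. □

**Lemma 5.** *Consider a normal submodel and $g\in\mathcal G$. Let $I_1,\dots,I_m\subset[a,b]$ be intervals with disjoint interiors. Let $\varphi_l^+$ and $\varphi_l^-$ be compactly supported members of*
$$\mathcal C\big(c+\operatorname{ess\,inf}_{I_l}g'',\ c-\operatorname{ess\,sup}_{I_l}g''\big)$$
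*with $\varphi_l^+(0)\ge0\ge\varphi_l^-(0)$ and $\|\varphi_l^\pm\|^2<\gamma\inf_{I_l}v$. Suppose that $\rho>0$, $\rho+\gamma/2<1/5$ and*
$$A<A^*:=\sum_l|I_l|\{\varphi_l^+(0)-\varphi_l^-(0)\}.$$
*Then there are random functions $\tilde g_n\in\mathcal G$ with the following properties, where $Q_n$ is the joint law of $\tilde g_n$ and a sample from $P_{\tilde g_n}$.*

*(i) $\tilde g_n=g$ outside a finite union of subintervals of the $I_l$, whose expected total length tends to zero.*

*(ii) For any bands, $Q_n\{\mathcal B_n\text{ covers }\tilde g_n,\ |\mathcal B_n|\le Ah^2\}\to0$.*

*(iii) If $2\rho>\gamma+1/5$, the total variation distance between the laws of the data under $Q_n$ and under $P_g$ tends to zero.*

**Proof.** Let all $\varphi_l^\pm$ vanish outside $[-R,R]$. Choose $D>2R$ with $(1-2R/D)A^*>A$. Pack $I_l$ with $\lfloor|I_l|/(Dh)\rfloor$ cells of length $Dh$. The *core* of a cell consists of its points at distance at least $Rh$ from both ends. For $\tau$ in a core within $I_l$, put
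$$b_\tau^\pm(t)=h^2\varphi_l^\pm\{(t-\tau)/h\}.$$
Let $\pi_n=n^{-\rho}$. Independently in each cell, draw $\tau$ uniformly from the core, and add to $g$ the function $b_\tau^+$, $b_\tau^-$ or $0$ with probabilities $\pi_n$, $\pi_n$ and $1-2\pi_n$. This defines $\tilde g_n\in\mathcal G$, and (i) holds.

Condition on all $(X_i,T_i,\delta_i)$, whose law does not depend on the baseline function, and work on $\Omega_n$. Each bump varies by $O(h\Delta)=o(h^2)$ across a bin. By (A.1) and $nh^5=\log n$, there is $\gamma_0<\gamma$ such that, for large $n$ and all bumps,
$$u^2:=\sum_i\delta_i\,b_\tau^\pm(T_i)^2/\sigma^2(T_i)\le\gamma_0\log n .$$
Under $P_g$, the likelihood ratio $\ell_\tau^\pm$ of $g+b_\tau^\pm$ to $g$ has the form $\exp(u\zeta-u^2/2)$ with $\zeta$ standard normal. Fix $\gamma'>\gamma$ with $\rho+\gamma'/2<1/5$. Uniformly over the bumps,
$$E_g\ell_\tau^\pm=1,\qquad E_g(\ell_\tau^\pm)^2\le n^\gamma,\qquad P_g(\ell_\tau^\pm<n^{-\gamma'/2})\to0. \tag{A.5}$$

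The likelihood ratio of the mixture is a product over cells of factors
$$\Lambda=1-2\pi_n+\pi_n\bar\ell,$$
where $\bar\ell$ is the average of $\ell_\tau^++\ell_\tau^-$ over the core. Under $P_g$ these factors are independent, with mean one and variance at most $4\pi_n^2n^\gamma$. The chi-squared divergence is thus at most $\exp(Cn^{1/5-2\rho+\gamma})-1$, which proves (iii).

Call a core point $\tau$ *regular* if both $\ell_\tau^\pm\ge n^{-\gamma'/2}$ and its cell has $\Lambda\le2$. Markov's inequality gives $P_g(\Lambda>2)\le2\pi_n$. Under $Q_n$, the data in a cell without a bump have the same law as under $P_g$. By (A.5) and Fubini's theorem, the measure of the irregular core points tends to zero in $Q_n$-probability.

Let $E$ be the set of regular points $\tau$ at which the band omits $g(\tau)+b_\tau^+(\tau)$ or $g(\tau)+b_\tau^-(\tau)$. At every other regular point of $I_l$, the width is at least $h^2\{\varphi_l^+(0)-\varphi_l^-(0)\}$. Therefore
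$$|\mathcal B_n|/h^2\ge(1-2R/D)A^*-C|E|-o_{Q_n}(1).$$
So there is $\eta>0$ such that, outside an event of vanishing probability, $|\mathcal B_n|\le Ah^2$ implies $|E|\ge\eta$.

Given the data and any auxiliary randomization, the band is fixed and the choices made in different cells are independent. For a cell $\Gamma$, the posterior probability that $\tilde g_n$ leaves the band in $\Gamma$ is at least $\pi_nn^{-\gamma'/2}|E\cap\Gamma|/(2Dh)$. When $|E|\ge\eta$, the posterior probability of coverage is consequently at most
$$\exp\{-\eta\,\pi_nn^{-\gamma'/2}/(2Dh)\}.$$
This tends to zero because $\rho+\gamma'/2<1/5$, and (ii) follows. □

**Proof of Theorem 2.** We may assume that $A\ge0$. Divide $[a,b]$ into $m$ equal intervals $I_l$, and put
$$c_{1l}=c+\inf_{I_l}g'',\qquad c_{2l}=c-\sup_{I_l}g'',\qquad v_l=\inf_{I_l}v .$$
Fix $0<z<1$. If $c_{1l}c_{2l}>0$, let $\varphi_l^+$ and $-\varphi_l^-$ be the functions of Lemma 3 for $(c_{1l},c_{2l})$ and $(c_{2l},c_{1l})$, each with squared norm $zv_l/10$. Otherwise let both be zero. Then
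$$A^*=\sum_l|I_l|(zv_l/10)^{2/5}\{\omega(c_{1l},c_{2l})+\omega(c_{2l},c_{1l})\}.$$
As $m\to\infty$, this tends to $z^{2/5}A(g)$ by bounded convergence, since $\omega$ is continuous and $g''$ is continuous almost everywhere. Choose $z$ and $m$ so that $A^*>A$.

Apply Lemma 5 with $\rho=3/20$ and $z/10<\gamma<1/10$. Honesty and (ii) give $\liminf Q_n\{|\mathcal B_n|>Ah^2\}\ge1-\alpha$. By (iii), we may replace $Q_n$ by $P_g$. □

**Proof of Theorem 3.** The proof of Lemma 5 uses normality only through (A.5) and the factorization of the likelihood over cells. It is enough to realize the same bumps by laws in $\mathcal P$ with these two properties.

Put $e=\varepsilon/\sigma(T)$. By truncating, centring and rescaling $e$, we obtain a bounded function $s$ with $Es(e)=0$, $E\{es(e)\}=1$ and $Es^2(e)\le\gamma/\gamma_0$. For a sum of bumps $\tilde b$, multiply the conditional law of $e$ given $(X,T,\delta)$ by $1+\tilde b(T)s(e)/\sigma(T)$. This factor is positive for large $n$.

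The responses remain missing at random, and the baseline function becomes $g+\tilde b$. The error variance becomes $\sigma^2+\tilde b\sigma E\{e^2s(e)\}-\tilde b^2$. Thus the variance and the third absolute moment change by $O(h^2)$, and the Lipschitz constant of the variance changes by $O(h)$. The new law belongs to $\mathcal P$ for large $n$.

The likelihood ratio for one bump is $\ell=\prod_i(1+y_i)$, where $y_i=\delta_ib_\tau^\pm(T_i)s(e_i)/\sigma(T_i)$. Given the design, the $y_i$ are independent, centred and $O(h^2)$, with $\sum_iEy_i^2\le\gamma\log n$. Hence $E\ell=1$ and $E\ell^2\le n^\gamma$. By Chebyshev's inequality,
$$\log\ell=\sum_iy_i-\tfrac12\{1+o(1)\}\sum_iy_i^2\ge-\tfrac12\gamma\log n-o_P(\log n).$$
So (A.5) holds, and the proof of Theorem 2 applies. □

**Proof of Theorem 4.** Put $m_j=\theta_j^K-\theta_j^H$ and
$$S^\pm=\max_{t_j\in J}|m_j\pm\xi_j^{K-H}|/\nu(t_j).$$
Condition on $\mathcal D$ and work on $\Omega_n$. Replacing $(\zeta_j)$ by $(-\zeta_j)$ interchanges $S^+$ and $S^-$, so they have the same mean. By the variance bound in Lemma 2, each is a Lipschitz function of $(\zeta_j)$ with constant $Ch^2/(\log n)^{1/2}$. The Gaussian Poincaré inequality bounds their variances by $Ch^4/\log n$. Therefore
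$$S^-=S^++o_P(h^2).$$
Lemma 2 gives $S^+=O_P(h^2)$, and then Lemmas 1 and 2 give $S=S^++o_P(h^2)$. Now
$$\theta_j^K-\frac{Z_j^K+Z_j^H}{2}=\frac{m_j-\xi_j^{K-H}}{2}-\xi_j^H+o_P(h^2).$$
In absolute value, the first term on the right is at most $\nu(t_j)S^-/2$, and the second is bounded by (A.2). Adding the bias bound of Lemma 2, we obtain
$$\Big|g(t_j)-\frac{Z_j^K+Z_j^H}{2}\Big|\le\frac{\hat\nu_jS}{2}+\{B(K)+\hat\nu_j\|H\|+o_P(1)\}h^2$$
for all $t_j\in J$. The term $\eta h^2$ absorbs the remainder. □

**Proof of Theorem 5.** (a) Let $p_{n,k}$ be the supremum over $\mathcal P$ of the probability that one of the first $k$ quadruples fails at some grid point. By Theorem 4, $p_{n,k}\to0$ for each $k$. Choose $k_n\to\infty$ with $p_{n,k_n}\to0$. Linear interpolation of $g\in\mathcal G$ has error at most $c\Delta^2/8=o(h^2)$, so (a) follows. Each fixed quadruple is used for all large $n$.

(b) For $H=K$ and $J=J_0$, the width of (3.1) is $2h^2\{\Psi_K(0,\hat\nu_j)+\eta\}$. The values of $\nu$ lie in a fixed compact subset of $(0,\infty)$. By Lemma 4 and compactness, finitely many kernels achieve $\min_K\Psi_K(0,r)\le r^{4/5}\omega(c,c)+\eta$ throughout this set. Since $\bar w=2\nu^{4/5}\omega(c,c)$ and $\eta$ is arbitrarily small, (b) follows from Lemma 1.

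(c) Let $g''$ be continuous at $t$, and put $\kappa=g''(t)$. Fix $K\in\mathcal K$, $H=H_{K,m}$ and $\eta$. By Lemma 2 and Taylor's formula, there is a rational interval $J$, with $t$ in its interior, such that for large $n$
$$|\theta_j^K-g(t_j)-\kappa\mu(K)h^2/2|\le\eta h^2,\qquad t_j\in J,$$
and the same bound holds for $\theta_j^H$, because $\mu(H)=\mu(K)$. By (A.2),
$$S\le\{\|K\|+\|H\|+C\eta+o_P(1)\}h^2 .$$
At the two grid points adjacent to $t$, the variance bound in Lemma 2 gives $\xi_j^K,\xi_j^H=o_P(h^2)$. At these points, therefore,
$$U_j-g(t_j)\le h^2\{\Psi_K(\kappa,\nu(t)/2)+C(\|H\|+\eta)+o_P(1)\},$$
$$g(t_j)-L_j\le h^2\{\Psi_K(-\kappa,\nu(t)/2)+C(\|H\|+\eta)+o_P(1)\},$$
where $C$ depends only on $C_0$. Choose $K$ separately for the two inequalities by Lemma 4, and then take $m$ large and $\eta$ small. Since $\{\nu(t)/2\}^2=v(t)/10$, this proves the pointwise assertion.

By (b), $(\hat U-\hat L)/h^2$ is bounded above by a constant with probability tending to one. Fubini's theorem and bounded convergence now give the assertion about the area. □

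**Proof of Theorem 6.** Choose $0<z<1$ and $\eta>0$ such that $z^{2/5}\int_{[a,b]\setminus E}\bar w>A$ whenever $|E|\le\eta$. Start with $g_{(0)}=0$ and $n_0=1$.

Suppose that $g_{(k-1)}\in\mathcal G$ vanishes outside a finite union of intervals of total length at most $\eta(1-2^{1-k})$. Divide the rest of $[a,b]$ into short intervals $I_l$. On each, let $\varphi_l^+=-\varphi_l^-$ be the function of Lemma 3 for $(c,c)$ with squared norm $(2z/5)\inf_{I_l}v$. If the intervals are short enough, $A^*>A$.

Apply Lemma 5 to $g_{(k-1)}$ with $2z/5<\gamma<2/5$ and $0<\rho<1/5-\gamma/2$. By honesty, (i) and (ii), there are $n_k>n_{k-1}$ and a realization $g_{(k)}$ of $\tilde g_{n_k}$ such that
$$P_{g_{(k)}}\{|\mathcal B_n|>Ah^2\}\ge1-\alpha-1/k\qquad\text{at }n=n_k,$$
and $g_{(k)}=g_{(k-1)}$ outside finitely many intervals of total length at most $2^{-k}\min(\eta,1/n_{k-1})$. This completes the induction step.

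The added bumps have non-overlapping supports, and their heights tend to zero. Hence $g_{(k)}$ converges uniformly to some $g\in\mathcal G$. This function differs from $g_{(k)}$ on a set of measure at most $2^{-k}/n_k$. By (C1), a sample of size $n_k$ contains a complete case in that set with probability at most $C_02^{-k}$. The last display therefore holds for $P_g$ with an additional error of at most $C_02^{-k}$. Letting $k\to\infty$ proves the theorem. □
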